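# Provably Fast OSCAR and OWL Regression via the Gaps between Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered Weighted $L_1$ (OWL) regression is usually considered harder than Lasso, because its penalty is non-separable and the order of its solution is unknown. We show that gaps between the weights can make it easier in the worst case, given a bound $B$ on the coefficients of the solution. We assume no margin or restricted eigenvalue condition.

In the batch setting, we read an approximate order of the solution from a dual point. This determines, up to one logarithmic factor, how many gradients deterministic methods need for OSCAR. In high dimension and at the usual scaling of the weights, the optimal error after $T$ gradients decays as $T^{-4}$, against $T^{-2}$ for Lasso. This result counts gradients only.

In the stochastic setting, we consider OSCAR or Benjamini–Hochberg weights, an $n\times d$ design with columns of norm at most one, and a known bound $s$ on the support size. We safely discard all but $O(s)$ features in expected time $\tilde O(\sqrt\kappa\,(nd+ns^2+\sqrt d\,s^4))$, where $\kappa=1+B/(\lambda_1-\lambda_d)$. Within a class of methods containing ours and proximal gradient descent, order $\sqrt\kappa$ passes over the data are necessary for $9\le\kappa\le s^2$, whereas Lasso needs order $s$ passes.

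## 1 Introduction

OWL regression, also called SLOPE (Zeng & Figueiredo, 2014; Bogdan et al., 2015), penalizes the $i$-th largest coefficient with the $i$-th largest of $d$ weights. It selects and groups features at the same time. Equal weights give Lasso, linearly decaying weights give OSCAR (Bondell & Reich, 2008), and Benjamini–Hochberg (BH) weights aim to control false discoveries.

The standard solver is accelerated proximal gradient descent (APGD), whose error after $T$ iterations is $O(T^{-2})$ (Beck & Teboulle, 2009). Safe screening makes iterations cheaper by deleting features that are certified to be inactive (El Ghaoui et al., 2012; Fercoq et al., 2015). Bao et al. (2020) gave the first safe rule for OWL, using an iterative strategy to deal with the unknown order. Elvira & Herzet (2023) strengthened that rule, and Larsson et al. (2020) gave a heuristic one.

These rules work well in experiments, but they come with no improvement of the worst-case cost. General bounds on the time needed to screen depend on the margin between the inactive features and the threshold (Ndiaye et al., 2020), and this margin can be arbitrarily small.

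We ask whether the order structure yields a provable gain on every design. Table 1 summarizes the answer.

**Table 1.** Worst-case cost. Here $L\ge\|X\|^2$, $\varepsilon$ is the accuracy, and OSCAR has weights $\lambda_i=\alpha_1+\alpha_1(d-i)/d$. The first row has $LB=O(\alpha_1)$ and $A=LdB^2/\varepsilon\le d^2$ large. The second has columns of norm at most one and $9\le\kappa\le s^2\le d$, with $d$ large. Its lower bounds concern the methods of Section 5.2.

| Task | Lasso | OSCAR, earlier guarantee | OSCAR, this paper |
|---|---|---|---|
| Gradients to reach accuracy $\varepsilon$ | $\Theta(A^{1/2})$ | $O(A^{1/2})$ | $\Theta(A^{1/4})$ |
| Passes to keep $O(s)$ features | at least $(s-1)/4$ | depends on the margin | $\tilde\Theta(\sqrt\kappa)$ |

Both gains have the same source. A dual feasible point of Lasso may have all its correlations at the threshold. Decreasing weights forbid this, so dual feasibility itself supplies a margin.

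In the batch setting, this margin confines the solution to a thin neighborhood of a known monotone cone. Re-sorting the features at each stage then gives the faster rate for all weights with a positive gap (Theorem 1), with a matching lower bound for OSCAR (Theorem 3). In the stochastic setting, the margin implies that few features need frequent updates (Theorems 2 and 4).

Several ingredients come from earlier work.

- The smallest gap between weights appears in the clustering conditions of Figueiredo & Nowak (2016).
- Ouyang (2026) obtained a $T^{-3}$ rate for quadratics on the $\ell_1$ ball by learning the Hessian along coordinates that become large, and we adapt this device. Loginov et al. (2026) treat general smooth functions. For radius $sB$, these rates improve on APGD only when $T$ exceeds order $s$.
- Shalev-Shwartz & Zhang (2013) related the speed of coordinate methods to a data-dependent count of nearly critical examples.
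- Our reweighting of features is in the spirit of Clarkson (1995).

## 2 Preliminary

### 2.1 OWL Regularized Regression

Let $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$, with $\lambda_1>0$. The problem is to minimize

$$P(\beta)=F(\beta)+\Omega(\beta),\qquad F(\beta)=\tfrac12\|y-X\beta\|^2,\qquad \Omega(\beta)=\sum_i\lambda_i|\beta|_{[i]},$$

where $|\beta|_{[1]}\ge\dots\ge|\beta|_{[d]}$. The *gap* is $\Delta=\min_{i\le d}(\lambda_i-\lambda_{i+1})$.

OSCAR has $\lambda_i=\alpha_1+\alpha_2(d-i)$, so $\Delta=\alpha_2$ when $\alpha_1\ge\alpha_2$. BH weights are $\lambda_i=\sigma\Phi^{-1}(1-qi/(2d))$, with $\sigma>0$, $0<q<1$ and $\Phi$ the standard normal distribution function.

**Standing assumption.** We are given $s\le d$ and $B>0$ such that some minimizer $\beta^*$ has at most $s$ nonzero entries and $\|\beta^*\|_\infty\le B$. The choice $s=d$ is always valid. Safety refers to this minimizer.

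Put $\Lambda_k=\sum_{i\le k}\lambda_i$ and $C_\lambda=\{g:\sum_{i\le k}|g|_{[i]}\le\Lambda_k\text{ for all }k\}$. Then $\Omega(\beta)=\max_{g\in C_\lambda}\langle g,\beta\rangle$, and the maximizers form $\partial\Omega(\beta)$. With $\theta^*=y-X\beta^*$, optimality gives $z^*=X^\top\theta^*\in\partial\Omega(\beta^*)$.

For a set $\mathcal W$, assign the largest weights to the nonzero entries in $\mathcal W$ and the next weights to the other nonzero entries. This shows

$$\Omega(\beta^*)\ge\Omega(\beta^*_{\mathcal W})+\lambda_s\sum_{j\notin\mathcal W}|\beta_j^*|.\tag{1}$$

Taking $\mathcal W$ to be the complement of $\{j\}$ gives the screening condition of Bao et al. (2020):

$$|z_j^*|<\lambda_s\ \Longrightarrow\ \beta_j^*=0.\tag{2}$$

### 2.2 Proximal Gradient Methods

In the batch setting, we know $L$ with $Q=X^\top X\preceq LI$, and we count evaluations of $\nabla F$. Once $\nabla F(0)$ is known, a product with $Q$ costs one evaluation. APGD reaches accuracy $\varepsilon$ with $O(\sqrt{LsB^2/\varepsilon})$ evaluations.

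In the stochastic setting, we assume $\|x_j\|\le1$ and count all real arithmetic. A *column operation* is an inner product or a linear combination of two vectors in $\mathbb R^n$. A *pass* is $d$ column operations.

## 3 Ordering and Screening Rules

We draw two consequences from dual feasibility. The first locates the order of the solution. The second limits the number of features near the threshold in (2).

### 3.1 A Safe Region from the Dual Order

**Property 1 (safe ordering).** *Let $\Delta>0$, and let $g\in C_\lambda$ satisfy $\Omega(\beta^*)-\langle g,\beta^*\rangle\le\varepsilon$. Permute and flip the coordinates so that $g_1\ge\dots\ge g_d\ge0$. Then $\tilde\beta=(|\beta^*|_{[1]},\dots,|\beta^*|_{[d]})$ satisfies*

$$\|\beta^*-\tilde\beta\|_1\le4\sqrt{B\varepsilon/\Delta}.$$

*Proof.* For $0<t<B$, let $v^t_i=\operatorname{sign}(\beta_i^*)\mathbf 1\{|\beta_i^*|>t\}$. Let $k$ be the support size of $v^t$, and let $w^t$ be the indicator of $\{1,\dots,k\}$. Put $h(t)=\Lambda_k-\langle g,v^t\rangle$. Then

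$$\beta^*=\int_0^Bv^t\,dt,\qquad\tilde\beta=\int_0^Bw^t\,dt,\qquad\int_0^Bh(t)\,dt\le\varepsilon.$$

Among the first $k$ entries of $v^t$, suppose $p$ equal $0$ and $r$ equal $-1$. Then $\|v^t-w^t\|_1=2(p+r)$. The nonzero entries of $v^t+w^t$ are $k-p-r$ of magnitude two and $2p$ of magnitude one. Since $\langle g,v^t\rangle\le\langle g,w^t\rangle$,

$$2h(t)\ge2\Lambda_k-\Omega(v^t+w^t)=2\Lambda_k-\Lambda_{k-r-p}-\Lambda_{k-r+p}.$$

Write $\lambda_i=\lambda_i'+\Delta(d+1-i)$, where $\lambda'$ is non-negative and non-increasing. Its prefix sums are concave and non-decreasing, so its contribution to the right side is non-negative. The linear part contributes $\Delta\,(p^2+r^2+r(2d+1-2k))$.

Hence $h(t)\ge\Delta\|v^t-w^t\|_1^2/16$. Integration and the Cauchy–Schwarz inequality finish the proof. ∎

Property 1 is useful because monotone vectors are compressible. Call $\{i2^k+1,\dots,(i+1)2^k\}\cap\{1,\dots,d\}$ a *block of length* $2^k$. For a block $I$ with two nonempty halves, let $\psi_I$ be a unit vector supported on $I$, constant on each half, and with sum zero. Together with the constant unit vector, these form the orthonormal Haar basis. The following estimate is classical.

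**Property 2.** *Let $v\in[0,B]^d$ be non-increasing, and let $\bar v$ be its average on each block of length $\ell$. Then $v-\bar v=\sum_Ic_I\psi_I$ with $\sum_I|c_I|\le2B\sqrt\ell$.*

*Proof.* Only lengths $2,4,\dots,\ell$ occur. For a block of length $2^k$, the coefficient $|\langle v,\psi_I\rangle|$ is at most $2^{k/2}/2$ times the oscillation of $v$ on $I$. The oscillations at one length sum to at most $B$. Now sum over $k$. ∎

### 3.2 Upper Bound on the Features near the Threshold

Let $\alpha=\lambda_1-\lambda_d$.

**Property 3.** *Let $s\le d/10$. For OSCAR with $\alpha_2>0$, and for BH weights, there are explicit $m\in[s,10s]$, $\rho\ge1$, $\gamma>0$ and $\Gamma=2^{\nu-1}\gamma$, with $\nu$ a positive integer, such that*

$$\lambda_1-\lambda_s\le\rho\gamma,\qquad\Gamma\le\lambda_s-\lambda_d,\qquad m/\gamma\le d/\Gamma.$$

*For every $z\in C_\lambda$ and every $u\in\{\gamma,2\gamma,\dots,\Gamma\}$,*

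$$\sum_j(|z_j|-\lambda_s+u)_+^2\le mu^3/\gamma.\tag{3}$$

*Moreover, $\rho,\nu=O(\log d)$. The ratio $\alpha/\Gamma$ is $O(1)$ for OSCAR and $O(\log(2d/q))$ for BH weights.*

*Proof.* The vector $|z|$ is weakly majorized by $\lambda$, and the summand is convex and non-decreasing in $|z_j|$. It therefore suffices to check (3) for $z=\lambda$ (Marshall et al., 2011).

For OSCAR, take $\gamma=s\alpha_2$, $\rho=1$ and $m=3s$. Let $\Gamma$ be the largest $2^i\gamma$ not exceeding $d\alpha_2/3$. The sum is at most $(\gamma+u)^3/(3\alpha_2)\le3su^3/\gamma$, and the other claims are immediate.

For BH weights, scale to $\sigma=1$. Take $\Gamma=\gamma=\lambda_s-\lambda_{2s}$, $\rho=\max(1,\log_2s)$ and $m=10s$. The Gaussian hazard rate $h$ is increasing, satisfies $h(x)\le1+x$ for $x\ge0$, and obeys

$$\int_{\lambda_j}^{\lambda_i}h(x)\,dx=\log(j/i).$$

Thus $\gamma\ge\log2/h(\lambda_s)$, and $\lambda_i-\lambda_s\le\gamma\log_2(s/i)$ for $i\le s$. The sum is at most

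$$\gamma^2s\Big(1+\int_0^1(1+\log_2(1/x))^2\,dx\Big)\le10s\gamma^2.$$

Finally, $\alpha\le\lambda_1\le\sqrt{2\log(2d/q)}$ gives the bound on $\alpha/\Gamma$. ∎

For Lasso, all $d$ correlations can lie at the threshold, so no such bound holds with $m=O(s)$.

## 4 The Rules in Proximal Gradient Algorithms

We first describe one algorithm for each setting and then analyze both.

### 4.1 Proposed Algorithms

**Batch setting.** Define

$$A=\frac{LsB^2}{\varepsilon},\qquad K=\frac{LB}{\Delta},\qquad\mathcal T(\varepsilon)=A^{1/4}+\min\Big\{A^{1/2},\ \Big(\frac{AK}{s}\Big)^{1/4},\ K^{1/3}\Big\},$$

with $K=\infty$ when $\Delta=0$.

The algorithm keeps a subspace $U$, spanned by the columns of a matrix $Z$ for which $QZ$ is known. Let $\Pi$ project onto $U^\perp$, and set $H=QZ(Z^\top QZ)^+Z^\top Q$. Then $H=X^\top P_{XU}X$, where $P_{XU}$ projects onto $XU$. Hence $0\preceq H\preceq Q$ and $(Q-H)U=\{0\}$, which gives

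$$0\preceq Q-H\preceq L\Pi.\tag{4}$$

Given $\beta$, a center $c$ and $a\in(0,1]$, put $p=(1-a)\beta+ac$ and

$$\hat F(v)=F(p)+\langle\nabla F(p),v-p\rangle+\tfrac12(v-p)^\top H(v-p).$$

A *proximal step* computes

$$b\in\arg\min_{\|v\|_\infty\le B}\ \hat F(v)+\Omega(v)+\tfrac{La}{2}\|\Pi(v-c)\|^2.\tag{5}$$

It also returns a subgradient $h\in\partial\Omega(b)$ from the optimality condition, and $w=\Pi(b-c)$. The constant $F(p)$ is not needed.

**Algorithm 1: One Stage of APGD with Safe Ordering**

*Input:* $\beta$, $g\in C_\lambda$ and $\varepsilon$.

1. Set $N=\lceil4\mathcal T(\varepsilon)\rceil$, $a=1/N$, $\tau=\sqrt{\varepsilon N/L}$ and $c=0$.
2. For this stage, permute and flip coordinates so that $g_1\ge\dots\ge g_d\ge0$. Let $\mathcal D$ be the union of the Haar and standard bases.
3. Let $\ell\ge1$ be the least power of two with $\ell\ge s/N$. Let $U$ be spanned by the indicators of the blocks of length $\ell$ that meet $\{1,\dots,s\}$.
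4. Repeat until $4N$ pairs are recorded:
   - Compute $b,h,w$ by (5).
   - Take the largest $t\in[0,1]$ with $|\langle c+tw,\psi\rangle|\le\tau$ for all $\psi\in\mathcal D$.
   - If $t=1$, record $(\beta,g)$. Otherwise add to $U$ one $\psi$ that prevents a larger $t$.
   - Set $(\beta,g)\leftarrow(1-ta)(\beta,g)+ta(b,h)$ and $c\leftarrow c+tw$.

*Output:* the average of the recorded pairs.

**Stochastic setting.** We use the parameters of Property 3. The algorithm keeps a working set $\mathcal W$, a number $\varepsilon$, and a *width* $u_j\in\{\gamma,2\gamma,\dots,\Gamma\}$ for each $j\notin\mathcal W$. Features of small width are sampled more often.

Each stage approximately minimizes $\Psi=G+f$, where

$$G(\theta)=\tfrac12\|\theta-y\|^2+\max_{\|b\|_\infty\le B}\big[\langle X_{\mathcal W}^\top\theta,b\rangle-\Omega(b)\big],\qquad f(\theta)=\sum_{j\notin\mathcal W}\phi_j(x_j^\top\theta),$$

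$$\phi_j(z)=\frac{\omega}{u_j^3}(|z|-\lambda_s+u_j)_+^2+\frac B{u_j}(|z|-\lambda_1)_+^2,\qquad\omega=\frac{\varepsilon\gamma}{16\nu m}.$$

Here $b$ is supported on $\mathcal W$. The first term of $\phi_j$ discourages crowding near the threshold. The second limits overshooting it.

**Algorithm 2: Safe Screening with Adaptive Widths**

1. Set $\mathcal W=\emptyset$, all $u_j=\Gamma$, and $\varepsilon=sB\Gamma$.
2. Find $\theta$ with $\Psi(\theta)\le\min\Psi+\varepsilon/16$, using Property 6 below. Compute $z=X^\top\theta$.
3. If $96\rho\varepsilon\le\gamma^2$, return $\{j:|z_j|+\gamma/4\ge\lambda_s\}$.
4. Let $\mathcal F=\{j\notin\mathcal W:|z_j|>\lambda_s-u_j/2\}$. For each $j\in\mathcal F$ with $u_j\ge\varepsilon/(16\rho sB)$, move $j$ to $\mathcal W$ if $u_j=\gamma$, and otherwise halve $u_j$.
5. Multiply $\varepsilon$ by $1-1/(16\rho)$ and go to step 2.

### 4.2 Theoretical Analysis in the Batch Setting

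For $g\in C_\lambda$, define the convex function

$$E(\beta,g)=[P(\beta)-P(\beta^*)]+[\Omega(\beta^*)-\langle g,\beta^*\rangle].$$

Both brackets are non-negative. The second controls the order through Property 1.

**Property 4.** *If its input satisfies $E\le\varepsilon$, Algorithm 1 uses at most $37N$ gradients and its output satisfies $E\le\varepsilon/2$.*

*Proof.* We first bound the effect of one step. Optimality in (5), convexity of $\hat F$ and $\hat F\le F$ give

$$\hat F(b)+\Omega(b)\le F(\beta^*)+\langle h,\beta^*\rangle+La\big(\langle w,\beta^*-c\rangle-\|w\|^2\big).$$

Let $(\beta',g')=(1-a)(\beta,g)+a(b,h)$. Since $\beta'-p=a(b-c)$, (4) gives

$$P(\beta')\le(1-a)P(\beta)+a\big(\hat F(b)+\Omega(b)\big)+\tfrac12La^2\|w\|^2.$$

Combining the two inequalities,

$$E(\beta',g')\le(1-a)E(\beta,g)+La^2\big(\langle w,\beta^*-c\rangle-\tfrac12\|w\|^2\big).\tag{6}$$

Put $J(c)=\langle c,\beta^*\rangle-\|c\|^2/2$. The algorithm moves a fraction $t$ of the way to $(\beta',g')$. By convexity and $t^2\le t$, its new value of $E$ is at most

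$$(1-ta)E(\beta,g)+La^2\big(J(c+tw)-J(c)\big).$$

Summing over steps and using $E\ge0$, we have after every step

$$a\sum_{\rm recorded}E\le\varepsilon+La^2J(c).\tag{7}$$

Next we bound $J(c)$. Write $\beta^*=\tilde\beta+e$, with $\tilde\beta$ as in Property 1 for the input $g$, and put $R=\varepsilon N^2/(2L)$.

The center is orthogonal to the initial $U$ and has correlation at most $\tau$ with every element of $\mathcal D$. If $\ell=1$, then $\langle c,\tilde\beta\rangle=0$. Otherwise $\ell<2s/N$, and Property 2 gives

$$\langle c,\tilde\beta\rangle\le2\tau B\sqrt\ell\le\sqrt{8A}\,\varepsilon/L\le R.$$

By the choice of $N$, at least one of three cases holds.

- If $N\ge4A^{1/2}$, then $\|e\|^2\le4sB^2\le R$.
- If $N\ge4(AK/s)^{1/4}$, Property 1 gives $\|e\|^2\le2B\|e\|_1\le8\sqrt{AK/s}\,\varepsilon/L\le R$.
- If $N\ge4K^{1/3}$, Property 1 gives $\langle c,e\rangle\le\tau\|e\|_1\le4\sqrt{NK}\,\varepsilon/L\le R$.

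In each case $\langle c,e\rangle\le R+\|c\|^2/4$. Thus $J(c)\le2R-\|c\|^2/4$, and (7) becomes

$$a\sum_{\rm recorded}E+\tfrac14La^2\|c\|^2\le2\varepsilon.\tag{8}$$

Finally we count steps. Inequality (8) gives $\|c\|^2\le8N\tau^2$. Each added $\psi$ is new, because $\langle w,\psi\rangle\ne0$. It satisfies $|\langle c,\psi\rangle|=\tau$ from then on. Since $\sum_{\psi\in\mathcal D}\langle c,\psi\rangle^2\le2\|c\|^2$, at most $16N$ vectors are added.

There are therefore at most $20N$ steps and $17N$ products for building $U$. By (8) and convexity, the average of the $4N$ recorded pairs has $E\le\varepsilon/2$. ∎

**Theorem 1.** *Under the standing assumption, let the weights be arbitrary, $X^\top X\preceq LI$ and $A\ge2$. A deterministic method that solves (5) exactly finds $\beta$ with $P(\beta)-P(\beta^*)\le\varepsilon$ using $O(\mathcal T(\varepsilon)\log A)$ gradients. If $\Delta>0$, the number of gradients is also*

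$$O\Bigg(\Big(\frac{LsB^2+L^2B^3/\Delta}{\varepsilon}\Big)^{1/4}\Bigg).$$

*Proof.* Take one proximal step with $a=1$, $c=0$ and $U=\{0\}$. By (6), $E(b,h)\le L\|\beta^*\|^2/2\le LsB^2/2$.

Run Algorithm 1 with $\varepsilon_i=2^{-i}LsB^2$ for $i=1,2,\dots$ while $\varepsilon_i>\varepsilon$. Property 4 gives the accuracy at cost $O(1+\sum_i\mathcal T(\varepsilon_i))$. Monotonicity of $\mathcal T$ gives the first bound. Keeping only the two fourth-root terms gives a geometric sum and the second bound. ∎

For $s=d$ and $\alpha_2=\alpha_1/d$, the scaling used by Bao et al. (2020), the error after $T$ gradients is

$$O\Big(\frac{LdB^2\,(1+LB/\alpha_1)}{T^4}\Big).$$

**Remark.** Step (5) is a box-constrained OWL proximal problem whose quadratic term is a multiple of the identity plus a matrix of rank $O(N)$. It needs no further access to $X$. It is more expensive than an ordinary proximal step, and Theorem 1 does not count its cost.

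### 4.3 Theoretical Analysis in the Stochastic Setting

Let $\kappa=1+B/\alpha$. The notation $\tilde O$ hides powers of the logarithms of $d$, $1/q$, $\alpha/B$ and $(B+\|y\|+\lambda_1)/\alpha$.

**Property 5.** *Algorithm 2 stops after $\tilde O(1)$ stages and returns at most $4m$ features, which contain the support of $\beta^*$. Throughout, $|\mathcal W|=\tilde O(s)$, and each $\phi_j$ is convex and $L_j$-smooth with $\sum_jL_j=\tilde O(\kappa d)$.*

*Proof.* We maintain the invariant

$$M:=\sum_{j\notin\mathcal W}u_j|\beta_j^*|\le\varepsilon,$$

which holds initially.

At $\theta^*$, the maximum in $G$ is zero. So is the second term of each $\phi_j$. Applying (3) at each of the $\nu$ widths gives $f(\theta^*)\le\nu\omega m/\gamma=\varepsilon/16$. Also,

$$\tfrac12\|\theta-y\|^2-\tfrac12\|\theta^*-y\|^2=\tfrac12\|\theta-\theta^*\|^2+\Omega(\beta^*)-\langle z,\beta^*\rangle.$$

Now use $\Psi(\theta)\le\Psi(\theta^*)+\varepsilon/16$, bound the maximum in $G(\theta)$ from below by taking $b=\beta^*_{\mathcal W}$, and apply (1). We obtain

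$$\tfrac12\|\theta-\theta^*\|^2+\sum_{j\notin\mathcal W}\big[|\beta_j^*|(\lambda_s-|z_j|)+\phi_j(z_j)\big]\le\varepsilon/8.$$

For $j\notin\mathcal F$, the bracket is at least $u_j|\beta_j^*|/2$. For $j\in\mathcal F$, completing the square shows that it is at least

$$\frac\omega{4u_j}-(\lambda_1-\lambda_s)|\beta_j^*|-\frac{u_j|\beta_j^*|^2}{4B}\ \ge\ \frac\omega{4u_j}-\big(\rho+\tfrac14\big)u_j|\beta_j^*|.$$

Writing $M_{\mathcal F}$ for the part of $M$ on $\mathcal F$, we get

$$\tfrac12\|\theta-\theta^*\|^2+\frac M2+\frac\omega4\sum_{j\in\mathcal F}\frac1{u_j}\ \le\ 2\rho M_{\mathcal F}+\frac\varepsilon8\ \le\ 3\rho\varepsilon.\tag{9}$$

*Progress.* By (9), $M_{\mathcal F}\ge M/(4\rho)-\varepsilon/(16\rho)$. Features of $\mathcal F$ that step 4 skips contribute at most $\varepsilon/(16\rho)$. The others lose at least half their contribution. The new $M$ is therefore at most

$$\Big(1-\frac1{8\rho}\Big)M+\frac\varepsilon{16\rho}\le\Big(1-\frac1{16\rho}\Big)\varepsilon.$$

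This proves the invariant. There are $O(\rho\log(2+\rho sB\Gamma/\gamma^2))$ stages.

*Size and smoothness.* By (9), $\sum_{j\in\mathcal F}1/u_j\le192\rho\nu m/\gamma$. Each stage thus adds at most $192\rho\nu m$ features to $\mathcal W$. It raises $\sum_{j\notin\mathcal W}1/u_j$ by at most $192\rho\nu d/\Gamma$, from the initial value $d/\Gamma$.

Step 4 keeps $u_j\ge\varepsilon/(32\rho sB)$. Since $m\ge s$ and $u_j\ge\gamma$, this gives $2\omega/u_j^3\le4\rho B/u_j$. We may take $L_j=6\rho B/u_j$, and these sum to $\tilde O(\kappa d)$.

*Safety.* At termination, (9) gives $\|\theta-\theta^*\|\le\gamma/4$. Discarded features are inactive by (2). Each survivor has $|z_j^*|\ge\lambda_s-\gamma/2$, so (3) allows at most $4m$ survivors. ∎

It remains to implement step 2. We use the loopless Katyusha method with mini-batches (Allen-Zhu, 2018; Kovalev et al., 2020). We include its short analysis because our proximal steps are inexact.

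**Property 6.** *Step 2 can be carried out with certified accuracy, using in expectation $\tilde O(\sqrt\kappa\,(d+s^2))$ column operations and $\tilde O(\sqrt{\kappa d}\,s^4)$ other work.*

*Proof.* Put $S=\sum_jL_j$, $l=\lceil\sqrt d\rceil$, $\pi=1/(2l)$ and $a=1/(2\max(l,\sqrt S))$. Start from $\theta=\tilde\theta=v=y$.

In each iteration, set $p=av+\pi\tilde\theta+(1-a-\pi)\theta$. Draw $l$ indices independently with probabilities $L_j/S$, and compute

$$g=\nabla f(\tilde\theta)+\frac1l\sum_{j\text{ drawn}}\frac S{L_j}\big[\phi_j'(x_j^\top p)-\phi_j'(x_j^\top\tilde\theta)\big]x_j,$$

$$v^+=\arg\min_{v'}\ G(v')+\langle g,v'\rangle+\frac1{2a}\|v'-v\|^2,\qquad\theta^+=p+a(v^+-v).$$

With probability $\pi$, replace $\tilde\theta$ by $\theta$.

*Convergence.* Let $f_p$ be the linearization of $f$ at $p$. Put $D=f(\tilde\theta)-f_p(\tilde\theta)$ and $\xi=g-\nabla f(p)$. Then $\mathbb E\xi=0$. Smoothness and convexity of the summands give $\mathbb E\|\xi\|^2\le2SD/l$.

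Let $\theta^\circ$ minimize $\Psi$, and put $\delta=\Psi-\Psi(\theta^\circ)$. Since $f$ is $S$-smooth and $G$ is $1$-strongly convex,

$$\begin{aligned}\delta(\theta^+)+\tfrac{1+a}2\|v^+-\theta^\circ\|^2\le{}&(1-a-\pi)\delta(\theta)+\pi\delta(\tilde\theta)+\tfrac12\|v-\theta^\circ\|^2\\&-\pi D+a\langle\xi,\theta^\circ-v^+\rangle-\tfrac{1-Sa^2}2\|v^+-v\|^2.\end{aligned}$$

The second line has non-positive expectation, because $Sa^2\le1/4$ and

$$a\,\mathbb E\langle\xi,v-v^+\rangle\le\pi D+\tfrac14\mathbb E\|v^+-v\|^2.$$

Using $a\le\pi$, it follows that

$$\mathcal L=\delta(\theta)+\Big(1+\frac a{2\pi}\Big)\delta(\tilde\theta)+\frac{1+a}2\|v-\theta^\circ\|^2$$

satisfies $\mathbb E\mathcal L^+\le(1-a/3)\mathcal L$.

*Inexact steps.* Put $w=(ay+v-ag)/(1+a)$ and $\eta=a/(1+a)$. By duality, $v^+=w-\eta X_{\mathcal W}b$, where $b$ solves

$$\min_{\|b\|_\infty\le B}\ \tfrac\eta2\|X_{\mathcal W}b\|^2-\langle X_{\mathcal W}^\top w,b\rangle+\Omega(b).\tag{10}$$

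An objective error $\iota^2/2$ in (10) changes $v^+$ and $\theta^+$ by at most $\iota$. The function $\Psi$ is the sum of a $(1+S)$-smooth function and a $Bd$-Lipschitz function, and it is $1$-strongly convex. This perturbation therefore raises $\mathcal L^+$ by at most

$$O\big(\iota Bd+(1+S)\iota(\sqrt{\mathcal L^+}+\iota)\big)\le\tfrac a6\mathcal L^++O\big(\iota Bd+(1+S)^2\iota^2/a\big).$$

So inverse-polynomial precision suffices. Given $X_{\mathcal W}^\top X_{\mathcal W}$, the ellipsoid method achieves it in $\tilde O(|\mathcal W|^4)$ time. By Markov's inequality, after $\tilde O(1/a)$ iterations we have $\delta(\theta)\le\varepsilon/(64(1+S))$ with probability at least $1/2$.

*Certificate.* The number $\Psi(\theta)-\min(G+f_\theta)$ lies between $\delta(\theta)$ and $(1+S)\delta(\theta)$. The lower bound is convexity. For the upper bound, evaluate $\Psi$ a fraction $1/(1+S)$ of the way from $\theta$ to the minimizer of $G+f_\theta$.

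We compute this number within $\varepsilon/64$, using $O(1)$ passes and two problems of type (10). We accept if the result is at most $\varepsilon/32$, and restart otherwise.

*Cost.* There are $\tilde O(\sqrt{\kappa d})$ expected iterations. Each uses $O(\sqrt d+|\mathcal W|)$ expected column operations and one problem (10). The Gram matrix takes $|\mathcal W|^2$ column operations. Property 5 gives the stated bounds. ∎

Properties 3, 5 and 6 prove the following theorem.

**Theorem 2.** *Under the standing assumption, let $\|x_j\|\le1$ and $s\le d/10$. Take OSCAR weights with $\alpha_2>0$, or BH weights. For every such design and response, Algorithm 2 returns at most $40s$ features, which always contain the support of $\beta^*$. Its expected time is*

$$\tilde O\big(\sqrt\kappa\,(nd+ns^2+\sqrt d\,s^4)\big).$$

The ellipsoid method on the survivors then solves the full problem in additional time $\tilde O(ns^2+s^4)$, with logarithmic dependence on the accuracy. The total is nearly linear in $nd$ when $\kappa=\tilde O(1)$, $s^2\le d$ and $s^4\le n\sqrt d$.

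## 5 Lower Bounds

We now show that these costs are necessary and that Lasso does not share the gains.

### 5.1 Batch Setting

We use the tridiagonal construction of Nesterov (2004) with a resisting oracle (Nemirovski & Yudin, 1983). To keep the solution bounded in every coordinate, we freeze large coordinates as in Lovett & Meka (2015).

**Property 7.** *Let $t=T+2$ and $r\ge12t$. Consider a deterministic method that makes $T$ queries $p\mapsto Q_0(p-\xi)$ in $\mathbb R^r$ and outputs $\hat p$. There are $0\prec Q_0\preceq I$ and $\xi$ such that*

$$\|\xi\|_\infty\le1,\qquad\|Q_0^{-1}\|_{\infty\to\infty}\le22t^2,\qquad\|\hat p-\xi\|_{Q_0}^2\ge\frac r{800t^2}.$$

*Proof.* Let $k=2t-1$ and $M=\frac14\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{k\times k}$. Let $c_i=1-i/(2t)$, so that $Mc=e_1/4$. For a matrix $V$ with orthonormal columns $v_1,\dots,v_k$, set

$$Q_0=I+V(M-I)V^\top,\qquad\xi=\eta Vc,\qquad\eta=\tfrac15\sqrt{r/k}.$$

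Let $C$ be the matrix whose first column is $c/\|c\|$ and whose other columns form $(M^{-1}-I)/\|M^{-1}-I\|_F$. Write $C_i$ for its rows. Then $\|C\|_F^2=2$.

Treat the output as query $T+1$. Choose $v_1$ initially, $v_{i+1}$ after query $i$, and the remaining columns at the end. Each new column must be orthogonal to all earlier columns and queries. It must also vanish on every row where the current sum $\sum_iv_iC_i$ has norm above $\sqrt{8/r}$.

At most $r/4$ rows are frozen in this way, so these conditions define a subspace of dimension at least $r/2$. A vertex of its intersection with $[-1,1]^r$ has at least $r/2$ entries of magnitude one. Normalizing this vertex gives a column with $\|v_i\|_\infty\le\sqrt{2/r}$.

The answer to query $i$ depends only on $v_1,\dots,v_{i+1}$, so the construction is consistent. By induction, every row of $VC$ has norm at most $(\sqrt8+2)/\sqrt r\le5/\sqrt r$. Hence $\|\xi\|_\infty\le1$.

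The eigenvalues of $M$ are $\sin^2(\pi j/(4t))\ge j^2/(4t^2)$. Therefore

$$\|Q_0^{-1}\|_{\infty\to\infty}\le1+5\|M^{-1}-I\|_F\le22t^2.$$

Finally, $e=V^\top(\hat p-\xi)$ has $e_t=-\eta/2$. With $e_{2t}=0$,

$$\|\hat p-\xi\|_{Q_0}^2\ge\frac14\sum_{i=t}^{2t-1}(e_{i+1}-e_i)^2\ge\frac{\eta^2}{16t}\ge\frac r{800t^2}.\qquad∎$$

**Theorem 3.** *Let $\lambda_i=\alpha_1+\Delta(d-i)$, with $\alpha_1\ge\Delta\ge0$ and $\alpha_1>0$, and let $n\ge s$. Suppose a deterministic method reaches accuracy $\varepsilon$ with $T$ gradients on every instance satisfying the standing assumption and $X^\top X\preceq LI$. Then, for an absolute constant $c_0>0$,*

$$T+2\ge c_0\min\{s,\mathcal T(\varepsilon)\}.$$

*Proof.* We may assume $t=T+2\le s/12$. A strictly convex quadratic in at most $s$ coordinates is a least-squares loss up to a constant, with all other columns zero. We use two such losses. For each, a gradient can be simulated by one query in Property 7, after a known affine map.

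*Known order.* Take $r=12t$ and $\ell=\lfloor s/r\rfloor$. Split the first $r\ell$ coordinates into $r$ consecutive groups of size $\ell$, whose normalized indicators form the columns of $W$. Let $\beta^\circ$ equal $B(2r-2i+1+\xi_i)/(2r)$ on group $i$. This vector is non-increasing and has entries in $[0,B]$. On these coordinates, define

$$F(\beta)=\tfrac L2\|\beta-\beta^\circ\|^2_{I+W(Q_0-I)W^\top}-\sum_{i\le r\ell}\lambda_i\beta_i.$$

We have $\Omega(\beta)\ge\sum_{i\le r\ell}\lambda_i\beta_i$, with equality at $\beta^\circ$. Thus $\beta^\circ$ is a minimizer. By Property 7, the method's error is at least

$$\frac L2\cdot\frac{B^2\ell}{4r^2}\cdot\frac r{800t^2}.$$

Since $\ell\ge s/(2r)$, this forces $t$ to be at least a constant times $A^{1/4}$.

*Unknown order.* If $t>K^{1/3}/70$, the minimum in $\mathcal T$ is already $O(t)$. Otherwise take $r=\min\{s,\lfloor K/(25600t^2)\rfloor\}\ge12t$. On the first $r$ coordinates, define

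$$\beta^\circ=\tfrac B2\mathbf 1+\tfrac B4\xi,\qquad F(\beta)=\tfrac L2\|\beta-\beta^\circ\|^2_{Q_0}-\lambda_r\mathbf 1^\top\beta.$$

To verify the standing assumption, let $\Omega'$ sort these $r$ entries without absolute values. It is convex, is at most $\Omega$, and equals $\Omega$ on non-negative vectors. Its subgradients have entries in $[\lambda_r,\lambda_1]$. The minimizer $\beta'$ of $F+\Omega'$ therefore satisfies

$$\|\beta'-\beta^\circ\|_\infty\le22t^2\Delta r/L\le B/4.$$

So $\beta'\in[0,B]^r$, and $\beta'$ minimizes $P$.

By Property 7, the method's output has objective value at least $LB^2r/(25600t^2)$. Meanwhile $P(\beta^\circ)\le\Delta Br^2/2$, which is at most half as large. Hence $\varepsilon\ge LB^2r/(51200t^2)$. Substituting $r$ shows that $t$ is at least a constant times $\min\{A^{1/2},(AK/s)^{1/4}\}$. ∎

For $s=d$, the whole problem can be read with $d+1$ gradients. Theorems 1 and 3 thus determine the deterministic gradient complexity as $\min\{d,\mathcal T(\varepsilon)\}$, up to a logarithmic factor. Taking $\Delta=0$ gives the Lasso entry in the first row of Table 1.

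### 5.2 Stochastic Setting

A *correlation method* sees the data only through queries $x_j^\top(y-X\beta)$. It may use a nonzero $\beta_j$ only after a query to feature $j$ has returned a magnitude above $\lambda_d$. A pass corresponds to $d$ queries.

APGD started at zero is such a method, since the OWL proximal step keeps all other coordinates at zero. Algorithm 2 can also be run as one, with $\tilde O(\sqrt\kappa(d+s^2))$ expected queries. Its iterates have the form $y-X\beta$, and $\phi_j'(z)=0$ for $|z|\le\lambda_d$.

**Theorem 4.** *Let the weights be arbitrary, $n\ge d$ and $s\le d/2$. Put $D=\min\{s,\lfloor\sqrt{B/(2\alpha)}\rfloor\}$, with $D=s$ if $\alpha=0$, and assume $D\ge2$. Consider a randomized correlation method that always returns at most $d/2$ features containing the support. On some instance with unit columns satisfying the standing assumption, it makes at least $(D-1)d/4$ queries in expectation.*

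*Proof.* Choose distinct $j_1,\dots,j_D$ uniformly at random. Let $X^\top X$ be the identity, except that $x_{j_i}^\top x_{j_{i+1}}=-1/2$. This matrix is positive definite. Define

$$b_{D+1}=0,\qquad b_D=\frac B{2D},\qquad b_{i-1}=2b_i-b_{i+1}+2(\lambda_i-\lambda_d)\quad(2\le i\le D).$$

Then $0<b_D<\dots<b_1\le B/2+\alpha D^2\le B$. Choose $y$ so that $x_{j_1}^\top y=\lambda_1+b_1-b_2/2$ and $x_j^\top y=\lambda_d$ for all other $j$.

The vector with entry $b_i$ at $j_i$ and zeros elsewhere has residual correlation $\lambda_i$ at $j_i$, and $\lambda_d$ elsewhere. It is therefore the unique minimizer.

Call $j_i$ *found* once it is queried after $j_1,\dots,j_{i-1}$ have been found. By induction, only found features have nonzero coefficients. While $i$ features are found, every query outside $\{j_1,\dots,j_{i+1}\}$ returns $\lambda_d$.

At the start of the search for $j_{i+1}$, this index is thus uniform among at least $d/2$ features. Finding it takes at least $d/4$ expected queries.

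If the method stops with $i\le D-2$ features found, then at least $d-i-1>d/2$ features could still be $j_D$. It must therefore find at least $D-1$ features. ∎

Algorithm 2 is thus optimal in this class, up to logarithmic factors in the number of queries, when $9\le\kappa\le s^2\le d$ and $d\ge80s$. For Lasso, the same class needs $(s-1)/4$ passes, however small $B$ is.

## 6 Conclusion

Gaps between OWL weights give a margin that does not depend on the data. For solutions with bounded coefficients, this margin yields a quartic rate in the number of gradients. For sufficiently sparse OSCAR and BH solutions with moderate $\kappa$, it yields safe screening in nearly linear time. Lasso admits neither guarantee in the corresponding model.

Both algorithms need valid bounds $s$ and $B$. The batch result does not charge for its proximal subproblems, and its lower bound covers deterministic methods. The screening lower bound covers correlation methods only. We have not evaluated either algorithm experimentally.
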